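\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\cvx}{cvxrad}

\title{Optimal Lipschitz constants for expectations of topological invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Paik and van Koert proved that the expectation of a topological invariant $T$ of the Vietoris--Rips complex of $n$ random points on a Riemannian manifold is Lipschitz in the scale, with a constant of order $n^2\sup|T|$. We determine the optimal orders for closed manifolds of dimension $m\ge2$. Below the injectivity radius, $n^2$ can be replaced by $n^{3/2}$ and $\sup|T|$ by the standard deviation of $T$. The exponent $3/2$ is attained on flat tori. For a positive density and below the convexity radius, the optimal constant has order $n^{1/2+1/m}$ for bounded homotopy invariants, and order $n^{1+1/m}$ for each Betti number and for the Euler characteristic.
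\end{abstract}

\maketitle

\section{Introduction}

To compute an invariant of a point cloud from its Vietoris--Rips complex one has to choose a scale $t$, and one would like to know how much this choice matters. For a single point cloud the invariant jumps as $t$ varies. For a random point cloud the jumps are averaged out, and the question becomes how fast the distribution of the invariant can move.

Let $\X=(X_1,\dots,X_n)$ be independent samples from a probability measure $\mu$ on a Riemannian manifold $M$. By a \emph{statistic} we mean any real function $T$ of a simplicial complex on the vertex set $[n]=\{1,\dots,n\}$. It may depend on $n$, and every numerical topological invariant is an example. Put
\[
T(\X,t)=T(\VR(\X,t)),\qquad F_T(t)=\E[T(\X,t)].
\]
Paik and van Koert \cite[Theorem 1.1]{PvK} showed that $F_T$ is Lipschitz if the measure of a ball is a $K$-Lipschitz function of its radius, as is the case on a closed manifold. Their proof gives the constant
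\begin{equation}\label{eq:old}
2\binom n2K\sup|T|.
\end{equation}
It adds up the probabilities that each of the $\binom n2$ edges appears. For the Euler characteristic, which they bound through the number of simplices, the resulting constant is exponential in $n$.

Edges do appear at a rate of order $n^2$, so an improvement for general $T$ has to come from cancellation between them. Our first theorem provides this cancellation for all statistics at once. Throughout, $M$ is a closed connected Riemannian manifold of dimension $m\ge2$, with injectivity radius $\inj_M$ and convexity radius $\cvx_M$, and $\mu$ has a density $f\ge0$ of class $C^2$.

\begin{theorem}\label{thm:main}
Let $0<r<\inj_M$. There are constants $C,c>0$, depending only on $M$, $f$ and $r$, with the following property. For every $n\ge2$ and every statistic $T$, the function $F_T$ is continuously differentiable on $(0,r]$, and on this interval
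\begin{equation}\label{eq:main1}
|F_T'(t)|\le C\bigl(nt^{m/2-1}+n^{3/2}t^{m-1}\bigr)\sqrt{\Var T(\X,t)}.
\end{equation}
If in addition $f>0$, $r<\cvx_M$, and $T$ depends only on the homotopy type, then
\begin{equation}\label{eq:main2}
|F_T'(t)|\le C\,nt^{m/2-1}\exp(-cnt^m)\sqrt{\Var T(\X,t)}.
\end{equation}
\end{theorem}

No locality or monotonicity is assumed of $T$. The second theorem gives the optimal Lipschitz constants. We write $\Lip_r(T)$ for the Lipschitz constant of $F_T$ on $[0,r]$, and $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $0<r<\inj_M$, then $\Lip_r(T)\le Cn^{3/2}\sup|T|$ for every statistic $T$. On the flat torus $\R^m/\Z^m$ with the uniform measure there is, for every large $n$, a $\{0,1\}$-valued isomorphism invariant $T$ with $\Lip_r(T)\ge cn^{3/2}$.
\item[(b)] If $f>0$ and $0<r<\cvx_M$, then
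\[
\sup\{\Lip_r(T)\mid T\text{ a homotopy invariant},\ |T|\le1\}\asymp n^{1/2+1/m}.
\]
\item[(c)] Under the assumptions of \textup{(b)}, let $T$ be the Euler characteristic $\chi$, or the Betti number $b_k$ over a field, with $k\ge0$ fixed. Then $\Lip_r(T)\asymp n^{1+1/m}$.
\end{enumerate}
\end{theorem}

In particular, the laws of $\VR(\X,s)$ and $\VR(\X,t)$ are within total variation distance $Cn^{3/2}|s-t|$ for $s,t\le r$. The restriction $r<\inj_M$ is needed: on real projective space the order $n^2$ in \eqref{eq:old} is attained for $r=\inj_M$, see Remark~\ref{rem:RP}.

There are several related results in the literature. Chazal and Divol \cite{CD} use the coarea formula to study the regularity of expected persistence diagrams and Betti curves for a fixed number of points. Our concern is the dependence on $n$, and we do not regard differentiability itself as new. Kahle \cite{Kahle} estimated the expected Betti numbers of Euclidean Vietoris--Rips complexes, including their exponential decay in $nt^m$, and M\"uller and Stehl\'ik \cite{MS} showed that the homotopy type of a smooth domain is recovered from scales of order $(\log n/n)^{1/m}$ on. These are estimates for values and do not bound derivatives. Goel, Rai and Krishnamachari \cite{GRK} bound the threshold width of every monotone property of a random geometric graph from above, whereas Theorem~\ref{thm:sharp} bounds the width of every transition from below. We know of no earlier bound for general invariants that improves on the order of \eqref{eq:old}.

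The idea behind Theorem~\ref{thm:main} is to trade a change of scale for a motion of the sample. We construct a vector field on $M^n$ that lengthens at unit speed any edge of length exactly $t$. Integration by parts expresses $F_T'$ as the covariance of $T$ with the divergence of this field, which is a sum of contributions from small clusters. Integration by parts is used in this way in Malliavin calculus \cite{FLLLT}, and configuration-dependent motions that respect a distance constraint appear in Richthammer's work on hard-core particles \cite{Rich}. The difficulty here is that on a curved manifold a cluster cannot simply be dilated. We overcome it by acting only on a forest of edges, selected by Lipschitz cutoffs.

Our hypotheses are stronger than those of \cite[Theorem 1.1]{PvK}, which allows complete manifolds, continuous densities and all scales. Also, the lower bounds in (b) and (c) hold on every $M$, but we prove the one in (a) only for the torus.

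\section{Preliminaries}

\subsection{Complexes and notation}
For $x\in M^n$ and a pair $e=\{i,j\}\subset[n]$, put $d_e(x)=d(x_i,x_j)$. Let $G(x,t)$ be the graph on $[n]$ whose edges are the pairs with $d_e\le t$. Its clique complex is $\VR(x,t)$, so we regard a statistic as a function of graphs. We write
\[
D_eT(x,t)=T(G(x,t)\cup e)-T(G(x,t)\setminus e),\qquad \Lambda=nt^m.
\]
Fix $r'$ with $r<r'<\inj_M$. If $r<\cvx_M$ is assumed, we also take $r'<\cvx_M$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $M,f,r,r'$, and on $k$ when we discuss $b_k$.

\subsection{Estimates from Riemannian geometry}
On $\{0<d\le r'\}\subset M^2$ the distance is smooth and its two partial gradients are unit vectors. Since $d^2$ is smooth on the compact set $\{d\le r'\}$, we have $|\operatorname{Hess}d|\le C/d$ there. The midpoint map is also smooth on this compact set. In polar coordinates $\exp_p(su)$ with $s\le r'$, the volume element is $J(p,s,u)\,ds\,du$ with $cs^{m-1}\le J\le Cs^{m-1}$. Hence there is $C_0$ such that
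\begin{equation}\label{eq:shell}
\mu\{y\mid |d(p,y)-t|\le\rho\}\le C_0t^{m-1}\rho\qquad(\rho\le t/2,\ t+\rho\le r').
\end{equation}
Fix $c_0\in(0,1/2]$ with $(1+c_0)r<r'$ and $C_0c_0\le1/10$.

\begin{lemma}\label{lem:triangle}
For $0<t\le r$ and $0<\rho\le c_0t$, the probability that all three distances between $X_1,X_2,X_3$ lie in $[t-\rho,t+\rho]$ is at most $C(t^{m-1}\rho)^2(\rho/t)^{1/5}$.
\end{lemma}

\begin{proof}
Put $\alpha=(\rho/t)^{1/5}$ and let $\omega$ be the angle at $X_3$. Since $m\ge2$, polar coordinates about $X_3$ show that triangles with $\sin\omega\le\alpha$ contribute at most $C(t^{m-1}\rho)^2\alpha$.

Now fix $X_1,X_2$ and put $\Phi=(d(X_1,\cdot),d(X_2,\cdot))$. Let $W$ be the set of positions of $X_3$ with $\Phi\in[t-\rho,t+\rho]^2$ and $\sin\omega>\alpha$. Cover $W$ by $C\alpha^{-m}$ balls of radius $c\alpha t$ centered in $W$, and use normal coordinates on each. At the center, the smaller singular value of $d\Phi$ is $\sqrt{1-|\cos\omega|}\ge\alpha/\sqrt2$. By the Hessian bound, $d\Phi$ varies by at most $\alpha/5$ on the ball if $c$ is small. So on each two-dimensional slice of the ball parallel to the two gradients at the center, $|\Phi(y)-\Phi(y')|\ge\alpha|y-y'|/2$. Such a slice therefore meets $W$ in a set of diameter at most $C\rho/\alpha$, and
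\[
\mu(W)\le C\alpha^{-m}(\alpha t)^{m-2}(\rho/\alpha)^2=Ct^{m-1}\rho\,\alpha .
\]
Multiplying by the bound \eqref{eq:shell} for the pair $X_1,X_2$ finishes the proof.
\end{proof}

We use the convexity radius as in \cite{PvK}. If $s<\cvx_M$, any two points of a closed ball of radius $s$ are joined by a unique minimizing geodesic, and its interior lies in the open ball. One has $0<\cvx_M\le\inj_M$.

\begin{lemma}\label{lem:convex}
Suppose $r'<\cvx_M$. For every $\lambda>0$ there is $\eta(\lambda)>0$ with the following property. Let $0<s\le r'$ and $d(z,x),d(z,y)\le s$. If $w$ lies on the minimizing geodesic from $x$ to $y$, at distance at least $\lambda s$ from both ends, then $d(z,w)\le(1-\eta(\lambda))s$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such configurations with $\liminf d(z,w)/s\ge1$, and we may assume that $s$ converges. If the limit is positive, a limiting configuration contradicts the property just recalled. If $s\to0$, rescale normal coordinates at $z$ by $1/s$. In the limit we obtain a Euclidean segment with ends in the closed unit ball and an interior point of norm at least $1$, which is impossible.
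\end{proof}

\subsection{Derivatives of expectation values}
We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM}. If $Z,Z_1,\dots,Z_n$ are square integrable functions of $\X$ and $Z_i$ does not depend on $X_i$, then
\begin{equation}\label{eq:ES}
\Var Z\le\sum_i\E(Z-Z_i)^2.
\end{equation}

Taylor's formula along geodesics, together with $f\ge0$, gives $|\nabla f|^2\le Cf$. In particular $\int|\nabla\log f|^2\,d\mu<\infty$. For a Lipschitz vector field $V=(V_1,\dots,V_n)$ on $M^n$, define almost everywhere
\[
\dv_\mu V=\dv V+\sum_i\langle V_i,\nabla\log f(x_i)\rangle .
\]
The divergence theorem gives $\E[\varphi\dv_\mu V]=-\E\langle V,\nabla\varphi\rangle$ for Lipschitz $\varphi$. In particular $\E\dv_\mu V=0$.

For $e=\{i,j\}$ with $i<j$ and $0<s<\inj_M$, define a measure $\nu_{e,s}$ on $\{d_e=s\}$ as follows. The points $x_l$, $l\ne j$, are independent with law $\mu$, and $x_j=\exp_{x_i}(su)$, where the unit vector $u$ has the measure $f(x_j)J(x_i,s,u)\,du$. Then $\mu^n=\int\nu_{e,s}\,ds$ on $\{d_e<\inj_M\}$. For $s\le r'$ the mass of $\nu_{e,s}$ is at most $Cs^{m-1}$, and it is at least $cs^{m-1}$ if $f>0$. Any other pair contains a point outside $e$, and spheres of radius $s$ are $\mu$-null. So $\nu_{e,s}$-almost everywhere no other pair has length $s$.

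\begin{proposition}\label{prop:formula}
The function $F_T$ is continuous on $[0,\inj_M)$ and $C^1$ on $(0,\inj_M)$. For $0<t<\inj_M$ and every Lipschitz vector field $V$,
\begin{align}
F_T'(t)&=\sum_e\int D_eT\,d\nu_{e,t},\label{eq:russo}\\
\E[T(\X,t)\dv_\mu V]&=\sum_e\int D_eT\,\langle V,\nabla d_e\rangle\,d\nu_{e,t}.\label{eq:ibp}
\end{align}
\end{proposition}

\begin{proof}
Continuity at $0$ holds because the probability of having an edge tends to $0$ with $t$. Fix $s_0\in(0,\inj_M)$. For almost every $((x_l)_{l\ne j},u)$, the graph $G(x,s)\setminus e$ is constant for $s$ near $s_0$. By dominated convergence, $s\mapsto\int D_eT(x,s)\varphi(x)\,d\nu_{e,s}$ is therefore continuous for continuous $\varphi$. Almost surely the lengths below $\inj_M$ are distinct, and then
\[
T(x,b)-T(x,a)=\sum_e\one\{a<d_e\le b\}\,D_eT(x,d_e).
\]
Taking expectations proves \eqref{eq:russo}.

Extend $T$ from $\{0,1\}^{\binom n2}$ to a function $\widetilde T$ that is affine in each variable. Let $T_\sigma(x)$ be the value of $\widetilde T$ at the numbers $\min\{1,(t+\sigma-d_e)_+/\sigma\}$. This function is Lipschitz, so for small $\sigma>0$
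\[
\E[T_\sigma\dv_\mu V]=\frac1\sigma\sum_e\E\bigl[\one\{t<d_e<t+\sigma\}\,\partial_e\widetilde T\,\langle V,\nabla d_e\rangle\bigr].
\]
For fixed $n$, the probability that two pairs have lengths in $(t,t+\sigma)$ is $O(\sigma^2)$. If $e$ is the only such pair, then $\partial_e\widetilde T=D_eT(x,d_e)$. Letting $\sigma\to0$ gives \eqref{eq:ibp}.
\end{proof}

\section{Proof of the variance inequalities}

Fix $n$ and $t\in(0,r]$, and put
\[
\delta=\frac{c_0t}{1+\Lambda},\qquad q=C_0nt^{m-1}\delta=\frac{C_0c_0\Lambda}{1+\Lambda}\le\frac1{10},\qquad s_e=|d_e-t|.
\]
Let $\Gamma$ be the graph on $[n]$ formed by the pairs with $s_e\le\delta$. The vertex sets of its components are called {\bf clusters}. For a cluster $S$ let
\[
\rho(S)=\min\Bigl\{\delta,\ \min_\gamma\max_{e\in\gamma}s_e\Bigr\},
\]
where $\gamma$ runs over the cycles of $\Gamma$ in $S$. An empty minimum is $+\infty$. For a pair $e$ let
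\[
\beta_e=\min\Bigl\{\delta,\ \min_\pi\max_{g\in\pi}s_g\Bigr\},
\]
where $\pi$ runs over the paths in the complete graph on $[n]$ that join the ends of $e$ without using $e$. Both $s_e$ and $\beta_e$ are $\sqrt2$-Lipschitz on $M^n$.

For $\eps\ge0$, call $e$ {\bf active} if $s_e+\eps<\beta_e$. For active $e$ put
\[
\theta_e=1-\frac{s_e+\eps}{\beta_e},\qquad w_e=\theta_e\nabla d_e,
\]
and for all other pairs put $\theta_e=0$ and $w_e=0$. Define a symmetric matrix $A$, indexed by pairs, by $A_{ee}=2$ and $A_{eg}=\langle w_e,w_g\rangle$ for $e\ne g$. Finally set
\[
U_e=\sum_g(A^{-1})_{eg}\,w_g .
\]
The parameter $\eps$ only serves to make these fields Lipschitz. None of the constants $C,c$ depends on it.

\begin{proposition}\label{prop:fields}
The matrix $A$ is invertible. For $\eps>0$ the fields $U_e$ are Lipschitz and have the following properties.
\begin{enumerate}
\item[(i)] The active pairs form a forest in $\Gamma$, and $U_e=0$ where $e$ is not active. If $e$ is contained in a cluster $S$ of $x$, then near $x$ the field $U_e$ moves only the points of $S$ and is determined by them.
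\item[(ii)] If $e$ is contained in a cluster $S$ with $k$ vertices, then $|U_e|\le Ck^3$ and, almost everywhere, $|\dv U_e|\le Ck^7/\rho(S)$.
\item[(iii)] As $\eps\to0$, we have $\langle U_e,\nabla d_g\rangle\to\one\{e=g\}$ boundedly, $\nu_{g,t}$-almost everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
In any cycle, a pair $e$ with the largest $s_e$ has $\beta_e\le s_e$ and is not active. So the active pairs form a forest. Near $x$, every pair joining different clusters of $x$ has $s_e>\delta$. Such a pair is not active and has no influence on any $\beta_g$. Thus $A$ is block diagonal, and the block of a cluster depends only on its points. The row of an inactive pair has only its diagonal entry. This proves (i), once $A$ is known to be invertible.

Let $y$ be a vector indexed by the active pairs of $S$, and put $v=\sum y_ew_e$. The component $v_i$ is a sum of unit vectors with coefficients $\theta_ey_e$, over the active pairs at $i$. Root each tree of the forest. If $e$ joins $i$ to its parent, then $|\theta_ey_e|\le|v_i|+\sum_g|\theta_gy_g|$, where $g$ runs over the pairs joining $i$ to its children. By induction from the leaves, $|\theta_ey_e|$ is at most the sum of $|v_j|$ over the subtree at $i$, hence at most $\sqrt k\,|v|$. Therefore
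\[
y^{\mathsf T}Ay=|v|^2+2\sum_e(1-\theta_e^2)y_e^2\ge k^{-2}|y|^2 .
\]
So $A$ is invertible for every $\eps\ge0$, the block of $S$ in $A^{-1}$ has norm at most $k^2$, and $|U_e|\le Ck^3$. For $\eps>0$ the function $\theta_e=(1-(s_e+\eps)/\max\{\beta_e,\eps\})_+$ is Lipschitz, and hence so are $w_e$, $A^{-1}$ and $U_e$.

If $e\subset S$ is active, then $\beta_e\ge\rho(S)$. Indeed, if $\beta_e<\delta$, then $e$ and a minimizing path form a cycle on which the maximum of $s_g$ is $\beta_e$. It follows that, almost everywhere,
\[
|\nabla w_e|\le C/\beta_e+C/t\le C/\rho(S).
\]
On the set where a pair $g$ is inactive, $\nabla w_g=0$ almost everywhere, so only the fewer than $k$ active pairs of $S$ contribute to derivatives. A derivative in a unit direction is therefore bounded by $Ck/\rho(S)$ for the block of $A$, by $Ck^5/\rho(S)$ for its inverse, and by $Ck^6/\rho(S)$ for $U_e$. Only $mk$ directions contribute to the divergence. This proves (ii).

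As $\eps\to0$, all these objects converge pointwise to their values at $\eps=0$, and $|U_e|\le Cn^3$. At $\nu_{g,t}$-almost every point we have $s_g=0<\beta_g$, so $\theta_g=1$ when $\eps=0$. Then $\langle w_{e'},\nabla d_g\rangle=A_{e'g}$ for every $e'$, including $e'=g$. This gives (iii).
\end{proof}

For a cluster $S$ define
\[
Y(S)=\one\{|S|\ge2\}\,|S|^8\Bigl(\frac1{\rho(S)}+\sum_{j\in S}|\nabla\log f(X_j)|\Bigr).
\]
Let $S_i$ be the cluster of $i$, and write $Y_i=Y(S_i)$.

\begin{proposition}\label{prop:moments}
We have $\PP(|S_1|=k)\le3^kq^{k-1}$ and $\E Y_1^2\le Cq\delta^{-2}$. If $f>0$, then also $\|Y_1\|_{L^{21/10}}\le C/\delta$.
\end{proposition}

\begin{proof}
There are $\binom{n-1}{k-1}k^{k-2}\le3^kn^{k-1}$ trees with $k$ vertices in $[n]$ that contain $1$. By \eqref{eq:shell}, integrating out one leaf at a time, each lies in $\Gamma$ with probability at most $(q/n)^{k-1}$. This gives the first claim. Integrating towards a marked vertex $j$ gives in the same way
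\begin{equation}\label{eq:logf}
\E\Bigl[\one\{|S_1|=k\}\sum_{j\in S_1}|\nabla\log f(X_j)|^2\Bigr]\le Ck\,3^kq^{k-1}.
\end{equation}

Suppose $|S_1|=k$ and $\rho(S_1)\le u\delta$ with $0<u<1$. Then $S_1$ contains a cycle all of whose pairs have $s_e\le u\delta$. If it is a triangle, mark two of its sides. Otherwise mark three consecutive sides. In both cases the marked path extends to a spanning tree of $\Gamma$ on $S_1$, and a tree has at most $k^4$ such markings. Integrate out the vertices off the marked path, at a cost of $q/n$ each. A marked path with three sides then has probability at most $(uq/n)^3$. A triangle has probability at most $C(q/n)^2u^{11/5}$ by Lemma~\ref{lem:triangle}. Hence
\[
\PP\bigl(|S_1|=k,\ \rho(S_1)\le u\delta\bigr)\le Ck^43^kq^{k-1}u^{11/5}.
\]
For $p\in\{2,21/10\}$ we have $p<11/5$, so integration of this tail bound gives
\[
\E[\one\{|S_1|=k\}\rho(S_1)^{-p}]\le Ck^43^kq^{k-1}\delta^{-p}.
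\]
As $q\le1/10$, we have $\sum_{k\ge2}k^a3^kq^{k-1}\le C_aq$ for every fixed $a$. Together with \eqref{eq:logf} and $\delta\le r$, this proves the second claim. It also proves the third, since $\nabla\log f$ is bounded when $f>0$.
\end{proof}

For homotopy invariants we need one more observation, which is an instance of the edge collapses of Boissonnat and Pritam \cite{BP}. Let $p_e$ be the midpoint of the pair $e$. When $r'<\cvx_M$, put $\eta=\min\{\eta(1/2),1/4\}$ with $\eta(1/2)$ from Lemma~\ref{lem:convex}.

\begin{lemma}\label{lem:collapse}
Suppose $d_e(x)=t\le r<\cvx_M$ and $d(x_l,p_e)\le\eta t$ for some $l$. Then $D_eT(x,t)=0$ for every homotopy invariant $T$.
\end{lemma}

\begin{proof}
Since $\eta\le1/4$, the vertex $l$ is not in $e$ and is adjacent to both its ends. By Lemma~\ref{lem:convex}, every common neighbor of these ends is within $(1-\eta)t$ of $p_e$, hence within $t$ of $x_l$. So the link of $e$ is a cone with apex $l$. Pairing each simplex $\sigma\supseteq e$ that omits $l$ with $\sigma\cup\{l\}$ collapses the clique complex of $G(x,t)$ onto that of $G(x,t)\setminus e$.
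\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the field $V=\sum_ea_eU_e$ with two choices of weights. For a general statistic take $a_e=1$. Under the assumptions of \eqref{eq:main2} take
\[
a_e=\psi\Bigl(\frac{\min_ld(x_l,p_e)}{\eta t}\Bigr),\qquad\psi(y)=\min\{1,(2y-1)_+\}.
\]
This is defined on a neighborhood of the support of $U_e$, and $|\nabla a_e|\le C/t$ there. In both cases $V$ is Lipschitz for $\eps>0$. In both cases also $a_eD_eT=D_eT$ on $\{d_e=t\}$, in the second by Lemma~\ref{lem:collapse}.

Put $Z=\dv_\mu V$. Propositions~\ref{prop:formula} and \ref{prop:fields}(iii) give $F_T'(t)=\lim_{\eps\to0}\E[T(\X,t)Z]$. Since $\E Z=0$,
\begin{equation}\label{eq:CS}
|F_T'(t)|^2\le\Var T(\X,t)\cdot\sup_{\eps>0}\Var Z.
\end{equation}
Write $Z=\sum_ez_e$ with $z_e=\dv_\mu(a_eU_e)$. Almost surely $z_e=0$ for inactive $e$, and Proposition~\ref{prop:fields}(ii) gives, for every cluster $S$,
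\begin{equation}\label{eq:cluster}
\sum_{e\subset S}|z_e|\le CY(S).
\end{equation}
In particular $Z$ is square integrable. Let $Z'=\sum z_e'$ be obtained by the same construction from $X_2,\dots,X_n$, with the same values of $t,\delta,\eps$. By \eqref{eq:ES} and symmetry, $\Var Z\le n\,\E(Z-Z')^2$. Deleting the first point splits $S_1$ into clusters $S'$ with $\rho(S')\ge\rho(S_1)$, so that $\sum Y(S')\le Y_1$. It does not change the other clusters or their fields $U_e$.

If $a_e=1$, it follows from \eqref{eq:cluster} that $|Z-Z'|\le CY_1$. Proposition~\ref{prop:moments} yields
\[
\Var Z\le Cnq\delta^{-2}\le Cn\Lambda(1+\Lambda)t^{-2}=C\bigl(n^2t^{m-2}+n^3t^{2m-2}\bigr).
\]
With \eqref{eq:CS} this proves \eqref{eq:main1}, and also \eqref{eq:main2} for $\Lambda\le1$.

Now let $\Lambda\ge1$ and use the second choice of weights. Let $H_j$ be the event that $|S_j|>\Lambda$, or that some open ball of radius $\eta t/2$, centered within $2\Lambda t$ of $X_j$, contains at most one sample point. Given $X_1$, an $(\eta t/4)$-net of the possible centers needs at most $C\Lambda^m$ points. Since $f>0$, the ball of radius $\eta t/4$ about a net point contains at most one of $X_2,\dots,X_n$ with probability at most $C\exp(-c\Lambda)$. Together with Proposition~\ref{prop:moments} this gives
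\[
\PP(H_1)\le C\exp(-c\Lambda).
\]

If $H_j$ fails, then the midpoint of every edge $e$ of $\Gamma$ in $S_j$ is within $2\Lambda t$ of $X_j$, and so has two sample points at distance less than $\eta t/2$. Then $a_e$ vanishes near $\X$, both before and after the first point is deleted, and $S_j$ contributes nothing to $Z$ or $Z'$. Moreover, if $e$ is an active pair outside $S_1$ and $z_e\ne z_e'$, then $d(X_1,p_e)\le\eta t$. In that case both ends of $e$ lie in $N_1$, where $N_i=\{j\mid d(X_i,X_j)\le t\}$. As $1\in N_1$, we conclude from \eqref{eq:cluster} that
\[
|Z-Z'|\le C\sum_{j\in N_1}Y_j\one_{H_j}.
\]
Let $N$ be the number of sample points within $2t$ of $X_1$. The Cauchy--Schwarz inequality, exchange of the indices $1$ and $j$, and H\"older's inequality give
\begin{align*}
\E(Z-Z')^2&\le C\,\E\Bigl[|N_1|\sum_{j\in N_1}Y_j^2\one_{H_j}\Bigr]
=C\,\E\Bigl[Y_1^2\one_{H_1}\sum_{j\in N_1}|N_j|\Bigr]\le C\,\E[Y_1^2\one_{H_1}N^2]\\
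&\le C\|Y_1\|_{L^{21/10}}^2\,\PP(H_1)^{1/42}\,\|N\|_{L^{84}}^2\le C\delta^{-2}\Lambda^2\exp(-c\Lambda).
\end{align*}
After decreasing $c$ we obtain $\Var Z\le Cn\Lambda t^{-2}\exp(-c\Lambda)$, and \eqref{eq:CS} gives \eqref{eq:main2}.
\end{proof}

\section{Lipschitz constants of homotopy invariants}

Our lower bounds for bounded invariants come from thresholding a concentrated statistic.

\begin{lemma}\label{lem:threshold}
Let $D$ be a statistic and $0\le a<b\le r$. Suppose that $\Var D(\X,t)\le C_1n$ on $[a,b]$ and $|F_D(b)-F_D(a)|\ge c_1n$. For large $n$ there is $y\in\R$ such that $T=\one\{D>y\}$ satisfies $\Lip_r(T)\ge c\sqrt n/(b-a)$, where $c>0$ depends only on $c_1$ and $C_1$.
\end{lemma}

\begin{proof}
Put $w=4\sqrt{C_1n}$. By continuity, $[a,b]$ contains $\lfloor c_1n/w\rfloor$ intervals with disjoint interiors across each of which $F_D$ changes by $w$. Take the shortest one, and let $y$ be the average of the values of $F_D$ at its ends. By Chebyshev's inequality, $F_T$ is at most $1/4$ at one end and at least $3/4$ at the other.
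\end{proof}

\begin{proposition}\label{prop:betti}
Suppose $f>0$ and $r<\cvx_M$. For $T=b_k$ and for $T=\chi$ we have
\[
|F_T'(t)|\le Cn^2t^{m-1}\exp(-c\Lambda)\qquad(0<t\le r).
\]
\end{proposition}

\begin{proof}
Fix the ends $x_i,x_j$ of $e$ at distance $t$, and take expectations over the other points. By \eqref{eq:russo}, it suffices to show $\E|D_eT|\le C\exp(-c\Lambda)$. Lemma~\ref{lem:collapse} gives $\PP(D_eT\ne0)\le C\exp(-c\Lambda)$. By the Cauchy--Schwarz inequality it is then enough to prove that, for every $\lambda>0$,
\begin{equation}\label{eq:subexp}
\|D_eT\|_{L^2}\le C_\lambda\exp(C\lambda\Lambda),
\end{equation}
with $C$ independent of $\lambda$.

Let $N$ be the number of common neighbors of $i$ and $j$. Adding $e$ creates $\binom{N+1}k$ simplices of dimension $k$ or $k+1$. So $|D_eb_k|\le(N+1)^k$, whose $L^2$ norm is at most $C(1+\Lambda)^k$. This proves \eqref{eq:subexp} for $b_k$.

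For the Euler characteristic we have $D_e\chi=-\sum_\sigma(-1)^{|\sigma|}$, where $\sigma$ runs over the cliques of common neighbors, including the empty one. Given $\lambda$, choose $\kappa\in(0,1/2)$ with $(1+2\kappa)r\le r'$ and $(1-\eta(\lambda))(1+2\kappa)\le1-\kappa$. Partition the closed ball of radius $t$ about $x_i$ into at most $C\kappa^{-m}$ Borel cells of diameter at most $\kappa t$. Group the cliques according to the family of cells that they meet. There are at most $C_\lambda$ families, and we need only consider those whose union $W$ has diameter at most $s=(1+2\kappa)t$.

Fix such a family. Call one of its cells inner if all its points are within $t$ of all points of $W$, and let $O$ be the union of its remaining cells. In a clique of the group, the part in an inner cell is an arbitrary nonempty set of common neighbors in that cell. So the signed sum over the group factors, and each inner cell contributes a factor $0$ or $-1$. Its absolute value is therefore at most $2^{N(O)}$, where $N(O)$ counts the sample points in $O$ other than $x_i,x_j$.

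Every $w\in O$ has distance more than $(1-\kappa)t$ from some $z\in W$. By Lemma~\ref{lem:convex}, $w$ cannot lie on the minimizing geodesic between two points of $W$ at distance at least $\lambda s$ from both. Thus $O$ meets each radial geodesic of length $t$ from $x_i$ in a set of length at most $2\lambda s$. Polar coordinates give $\mu(O)\le C\lambda t^m$, and so
\[
\E\,4^{N(O)}=(1+3\mu(O))^{n-2}\le\exp(C\lambda\Lambda).
\]
Summing over the families proves \eqref{eq:subexp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(b)} and \textup{(c)}]
The upper bounds follow from \eqref{eq:main2} and Proposition~\ref{prop:betti}, because $m\ge2$ and
\[
nt^{m/2-1}=n^{1/2+1/m}\Lambda^{1/2-1/m},\qquad n^2t^{m-1}=n^{1+1/m}\Lambda^{1-1/m}.
\]

For the lower bounds, first let $T$ be $b_0$ or $\chi$. Fix the ends $x_i,x_j$ of $e$ as above, and let $N'$ count the other sample points within $t$ of $x_i$. Then $|D_eT+1|\le2^{N'}-1$. The expectation of the right side is at most $\exp(C\Lambda)-1$, which is at most $1/2$ when $\Lambda$ is below a constant $\Lambda_0>0$. Put $t_0=(\Lambda_0/n)^{1/m}$. By \eqref{eq:russo}, $F_T'(t)\le-cn^2t^{m-1}$ on $(0,t_0]$, and hence
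\begin{equation}\label{eq:drop}
F_T(0)-F_T(t_0)\ge cn.
\end{equation}
This gives $\Lip_r(T)\ge cn^{1+1/m}$.

For $k\ge1$ we use isolated cross-polytopes, following Kahle \cite{Kahle}. Let $t=n^{-1/m}$ and choose $cn$ disjoint balls of radius $3t$. In normal coordinates on each, take a regular $(2k+2)$-gon centered at the origin, whose longest diagonals exceed $(1+c)t$ while all other distances are below $(1-c)t$. Surround each vertex by a ball of radius $c't$, with $c'$ small. For large $n$, with probability bounded below, each of these small balls contains exactly one sample point and the rest of the large ball contains none. These points then span a component of $\VR(\X,t)$ that is a $k$-sphere. So $F_{b_k}(t)\ge cn$, whereas $F_{b_k}(0)=0$. This proves (c).

Finally, a closed ball of radius $t\le r$ contains at most $C$ points with mutual distances greater than $t$. So deleting a sample point changes $b_0$ by at most $C$, and $\Var b_0\le Cn$ by \eqref{eq:ES}. Lemma~\ref{lem:threshold} and \eqref{eq:drop} give a homotopy invariant $T=\one\{b_0>y\}$ with $\Lip_r(T)\ge cn^{1/2+1/m}$. This proves (b).
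\end{proof}

\section{Probability on a torus}

Let $M=\R^m/\Z^m$, let $\mu$ be the uniform measure, and fix $0<t<\min\{r,1/4\}$. Constants may now depend on $t$. We show that $G(\X,t)$ is typically far from every graph obtained from well distributed points at scale $t-L/n$, when $L$ is a large constant. The reason is that its longest edges cannot all be shortened at once, much as in the spider webs of Connelly \cite{Con}.

Fix a metric for weak convergence of probability measures on $M$. By the law of large numbers there are $\gamma_n\to0$ such that the set $\mathcal Y_n$ of all $y\in M^n$ with empirical measure within $\gamma_n$ of $\mu$ satisfies $\mu^n(\mathcal Y_n)\ge1-\gamma_n$. For large $n$, $0<h<t$ and a graph $G$ on $[n]$, define
\[
R_h(G)=\min\{n-|I|\mid I\subset[n],\ G|_I=G(y,t-h)|_I\text{ for some }y\in\mathcal Y_n\}.
\]
This is an isomorphism invariant. Moving one sample point changes it by at most $1$. Therefore
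\begin{equation}\label{eq:R}
\Var R_h(\X,s)\le n\quad\text{for all }s,\qquad F_{R_h}(t-h)\le\gamma_nn .
\end{equation}

\begin{proposition}\label{prop:rigid}
There is an integer $L$ such that $F_{R_{L/n}}(t)\ge n/L$ for all large $n$.
\end{proposition}

We first show that the edges with lengths in $(t-h,t]$ are well spread as soon as $nh\to\infty$. Take all samples from one infinite independent sequence $X_1,X_2,\dots$. For $A\subset[n]$ put $\mu_A=n^{-1}\sum_{i\in A}\delta_{X_i}$. We write $du$ for the uniform probability measure on the unit sphere of $\R^m$.

\begin{lemma}\label{lem:mix}
Suppose that $h=h_n\to0$ and $nh\to\infty$ along a sequence of integers $n$. There is a subsequence along which, almost surely, $\mu_{[n]}\to\mu$ and the following holds. Let $A_n,B_n\subset[n]$ be any disjoint sets, given along a further subsequence, such that $d(X_i,X_j)\notin(t-h,t]$ for all $i\in A_n$ and $j\in B_n$. If $\mu_{A_n}\to\alpha\mu$ and $\mu_{B_n}\to\alpha'\mu$ weakly, then
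\[
\iint\alpha(x)\alpha'(x+tu)\,d\mu(x)\,du=0 .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the uniform probability measure on $\{|z|=t\}$, and let $\kappa_n$ be the uniform probability density on $\{t-h<|z|\le t\}$. The sum of two independent uniform vectors of lengths $a,b>0$ is rotation invariant and has squared length $a^2+b^2+2ab\cos\phi$, where $\cos\phi$ has a density because $m\ge2$. Its law is thus absolutely continuous, and depends continuously on $(a,b)$ in total variation. Hence $\sigma*\sigma$ has a density $\Phi$ on $M$, and $\Phi_n=\kappa_n*\kappa_n\to\Phi$ in $L^1$.

Pass to a subsequence along which $n^{-2}\sum_{i\ne j}|\Phi_n-\Phi|(X_i-X_j)\to0$ almost surely. Choose continuous functions $\Psi_l\to\Phi$ in $L^1$. By the strong law for $U$-statistics with integrable kernel, almost surely
\begin{equation}\label{eq:U}
\limsup_n\ n^{-2}\sum_{i\ne j}|\Phi_n-\Psi_l|(X_i-X_j)\le\|\Phi-\Psi_l\|_{L^1}\quad\text{for all }l.
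\end{equation}

For $A\subset[n]$ let $W_A=\{\kappa_n*\mu_A>0\}$ be the union of the shells about the points of $A$. Fix a finite union $Q$ of dyadic cubes and an integer $l\ge1$. Consider the event that there are disjoint $A,B\subset[n]$ with
\begin{equation}\label{eq:bad}
|B|\ge n/l,\qquad\mu(Q\setminus W_A)\le4^{-l},\qquad X_j\in Q\setminus W_A\ \text{ for all }j\in B .
\end{equation}
There are $3^n$ choices of $(A,B)$. For each, conditioning on the points of $A$ bounds the probability of \eqref{eq:bad} by $4^{-n}$. So almost surely, for every $Q$ and $l$, the event occurs for only finitely many $n$. Fix a realization with this property, with \eqref{eq:U}, and with $\mu_{[n]}\to\mu$.

Let $A_n,B_n$ be as in the statement, and note that $0\le\alpha,\alpha'\le1$. The function $g_n=\kappa_n*\mu_{A_n}$ satisfies
\[
\|g_n\|_{L^2}^2=n^{-2}\sum_{i,j\in A_n}\Phi_n(X_i-X_j).
\]
The diagonal terms contribute $O(1/(nh))$. In the other terms we replace $\Phi_n$ by $\Psi_l$ using \eqref{eq:U}, and let first $n$ and then $l$ tend to infinity. This gives
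\[
\|g_n\|_{L^2}^2\to\iint\Phi(x-y)\alpha(x)\alpha(y)\,d\mu(x)\,d\mu(y)=\|\sigma*\alpha\|_{L^2}^2 .
\]
Since also $g_n\to\sigma*\alpha$ weakly, the convergence is strong in $L^2$. For $P=\{\sigma*\alpha>0\}$ it follows that $\mu(P\setminus W_{A_n})\to0$.

Given $l$, choose $Q$ with $\mu(P\triangle Q)<4^{-l}$. Then $\mu(Q\setminus W_{A_n})\le4^{-l}$ for large $n$. No point of $B_n$ lies in $W_{A_n}$. As \eqref{eq:bad} is excluded for large $n$, fewer than $n/l$ points of $B_n$ lie in $Q$. Hence $\int_P\alpha'\,d\mu\le1/l+4^{-l}$ for every $l$. So $\int(\sigma*\alpha)\alpha'\,d\mu=0$, as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
If the claim fails, then for every $L$ there are arbitrarily large $n$ with $F_{R_{L/n}}(t)<n/L$. We obtain a sequence with $h\to0$, $nh\to\infty$ and $\E R_h(\X,t)/n\to0$. Pass to a subsequence and fix a realization for which $R_h(\X,t)/n\to0$ and the conclusion of Lemma~\ref{lem:mix} holds. Then there are $y=y^{(n)}\in\mathcal Y_n$ and $I_n\subset[n]$ with $|I_n|=n-o(n)$ such that $G(\X,t)$ and $G(y,t-h)$ agree on $I_n$. From now on the argument is deterministic, and we pass to subsequences freely.

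\emph{Step 1: the two configurations are close.} Let $\pi$ be a weak limit of $n^{-1}\sum_{i\in I_n}\delta_{(X_i,y_i)}$. Both its marginals are $\mu$. For any two points $(x,y)$ and $(x',y')$ of its support, the agreement of the graphs implies that $d(x,x')-t$ and $d(y,y')-t$ do not have strictly opposite signs. Since spheres are null, integration over a third point of the support gives
\[
\mu(B_t(x)\cap B_t(x'))=\mu(B_t(y)\cap B_t(y')).
\]
As $t<1/4$, this volume is a function of the distance between the centers, strictly decreasing on $[0,2t]$ and zero afterwards. So $\min\{d(x,x'),2t\}=\min\{d(y,y'),2t\}$. The support of $\pi$ is therefore the graph of a bijection of $M$ that preserves short distances in both directions, that is, of an isometry. Apply its inverse to all $y_i$. After removing $o(n)$ indices from $I_n$, we can write $y_i=X_i+\xi_i$ with $\xi_i\in\R^m$ and $|\xi_i|\le1/8$ for all $i\in I_n$.

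\emph{Step 2: a homogeneous system of inequalities.} Suppose $i,j\in I_n$ and $X_j=X_i+su$, where $|u|=1$ and $t-h<s\le t$. The vector $su+\xi_j-\xi_i$ has length less than $1/2$, so its length equals $d(y_i,y_j)\le t-h<s$. Taking its inner product with $u$ gives
\begin{equation}\label{eq:strict}
u\cdot\xi_j<u\cdot\xi_i .
\end{equation}
We shall use nothing else about the $\xi_i$. These inequalities survive small perturbations, a common translation, and multiplication by a positive number. So we may first make the $\xi_i$ distinct, and then assume that the closed unit ball has the least radius among closed balls containing at least $n/2$ of them.

Compactify $\R^m$ to $\overline{\R^m}$ by adding a sphere of directions at infinity. Let $\mu(dx)\tau_x(d\xi)$ be a weak limit of $n^{-1}\sum_{i\in I_n}\delta_{(X_i,\xi_i)}$ on $M\times\overline{\R^m}$. For this measure, the normalization gives
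\begin{equation}\label{eq:nondeg}
\PP(|\xi|\le1)\ge\tfrac12,\qquad\PP(|\xi-a|<\tfrac12)\le\tfrac12\quad\text{for all }a\in\R^m .
\end{equation}

\emph{Step 3: the inequalities pass to the limit.} The product $u\cdot\xi\in[-\infty,\infty]$ is defined and continuous in $(u,\xi)$, except where $\xi$ is a direction at infinity orthogonal to $u$. Give $(x,u,\xi,\xi')$ the law $\mu(dx)\,du\,\tau_x(d\xi)\,\tau_{x+tu}(d\xi')$. Each of $\xi,\xi'$ is independent of $u$, so $u\cdot\xi$ and $u\cdot\xi'$ are almost surely defined. We claim that $u\cdot\xi'\le u\cdot\xi$ almost surely.

Consider a point with $u\cdot\xi<u\cdot\xi'$. From fixed countable bases choose open sets $P\ni x$, $P'\ni x+tu$, $O\ni\xi$ and $O'\ni\xi'$, with $P\cap P'=\emptyset$, so small that $v\cdot\zeta<v\cdot\zeta'$ whenever $\zeta\in O\cap\R^m$, $\zeta'\in O'\cap\R^m$, and $v$ is the direction of a shortest segment from a point of $P$ to a point of $P'$. By \eqref{eq:strict}, Lemma~\ref{lem:mix} applies along a subsequence to
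\[
A_n=\{i\in I_n\mid(X_i,\xi_i)\in P\times O\},\qquad B_n=\{j\in I_n\mid(X_j,\xi_j)\in P'\times O'\}.
\]
Since the four sets are open, the limit densities satisfy $\alpha(x)\ge\one_P(x)\tau_x(O)$ and $\alpha'(x)\ge\one_{P'}(x)\tau_x(O')$ almost everywhere. So the event $\{x\in P,\ x+tu\in P',\ \xi\in O,\ \xi'\in O'\}$ is null. Countably many such events cover $\{u\cdot\xi<u\cdot\xi'\}$, which proves the claim.

\emph{Step 4: the limit is constant.} Condition on $u$. The following statements hold for almost every $u$. By translation invariance of $\mu$, the variables $u\cdot\xi$ and $u\cdot\xi'$ have the same law, so by Step 3 they are almost surely equal. They are also independent given $x$. Hence $u\cdot\xi$ is a function $g_u(x)$ of $x$ alone, and $g_u(x+tu)=g_u(x)$ almost everywhere. Because $m\ge2$, almost every $u$ satisfies $t\,\ell\cdot u\notin\Z$ for all nonzero $\ell\in\Z^m$, so that translation by $tu$ is ergodic. Thus $u\cdot\xi$ is almost surely constant, and this constant is finite by the first part of \eqref{eq:nondeg}. Using $m$ linearly independent such directions $u$, we find that $\xi$ is almost surely equal to a fixed vector of $\R^m$. This contradicts the second part of \eqref{eq:nondeg}.
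\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(a)}]
The upper bound follows from \eqref{eq:main1}, since $m\ge2$. On the torus, take $L$ from Proposition~\ref{prop:rigid} and put $h=L/n$. By that proposition and \eqref{eq:R}, Lemma~\ref{lem:threshold} applies to $R_h$ on $[t-h,t]$ for large $n$. It gives an isomorphism invariant $T=\one\{R_h>y\}$ with $\Lip_r(T)\ge c\sqrt n/h=cn^{3/2}/L$.
\end{proof}

\begin{remark}\label{rem:RP}
Part (a) fails for $r=\inj_M$. Take the round $\R P^m$ with the uniform measure. Its diameter and injectivity radius both equal $\pi/2$. The events $\{d_e>\pi/2-s\}$ are pairwise independent by homogeneity, and each has probability at least $cs$ for small $s$. By Chebyshev's inequality, one of them occurs with probability at least $1/2$ when $s=C/n^2$ and $C$ is large. Let $T$ be the indicator that the complex has dimension $n-1$. Then $F_T(\pi/2)=1$ and $F_T(\pi/2-s)\le1/2$, so $\Lip_{\pi/2}(T)\ge cn^2$.
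\end{remark}

\end{document}
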